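# The Optimal Convergence Rate of Federated Learning over Bit-Constrained Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), $K$ users train a model with $m$ parameters through a server whose uplink carries a limited number of bits. The dithered quantization scheme UVeQFed has an $O(1/t)$ guarantee for smooth, strongly convex objectives. Later methods are faster, but their optimality has been shown only within restricted classes of algorithms. Here we determine the cost of training over all encoders and all interactive protocols. For condition number $\kappa$, small relative error $\epsilon$ and polynomially large $m$, we prove that $\Theta\big(m(K+\sqrt{K\kappa})\log(1/\epsilon)\big)$ uplink bits are necessary and sufficient with exact gradients. This answers two questions of Alistarh and Korhonen in this regime. We also give a fixed-rate dithered scheme that attains the optimal exponential decay together with the optimal statistical error, provided that the sample losses are smooth and convex or the rate is at least one bit per parameter. Quantization leaves the order of convergence unchanged precisely when the rate is at least of order $K^{-1/2}+\kappa^{-1/2}$ bits per parameter.

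## I. Introduction

Federated learning fits a common model to data that remain on the users' devices [2]. Its usual bottleneck is the uplink, over which every user repeatedly sends a vector as long as the model. Shlezinger, Chen, Eldar, Poor and Cui [1] addressed this with UVeQFed, which combines subtractive dithered lattice quantization with local stochastic gradient descent. Their main result [1, Thm. 3] bounds the excess loss after $t$ steps by $O(1/t)$. It assumes uniformly bounded gradients, and its constant contains heterogeneity and local-drift terms that do not decrease with the number of users.

Faster methods are known for abstract unbiased compressors with relative variance $\omega$. Compressing gradient differences gives linear convergence [3], which can be accelerated [4], [6]. With exact gradients, the best bound is $\tilde O\big((\omega+(1+\omega/\sqrt K)\sqrt\kappa)\log(1/\epsilon)\big)$ rounds [5]. With stochastic gradients, NEOLITHIC [7] attains the optimal statistical term up to logarithms, at the price of the larger transient $(1+\omega)\sqrt\kappa\log(1/\epsilon)$. For general convex losses, compression is removed from the leading term in [8], [9].

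These works leave open whether a different use of the bits could do much better. The lower bounds of [5], [7], [10] restrict the iterates to certain spans or supports, and those of [5], [7] also prescribe the compressor. The bounds of [11] count oracle calls. For unrestricted protocols, Tsitsiklis and Luo [12] and Alistarh and Korhonen [13] obtained bounds of order $m\log(1/\epsilon)$ per user, with no dependence on $\kappa$. The $\Omega(m^2)$ regression bounds discussed in [14], [15] come from solving linear systems exactly and give no such dependence either. Both the role of $\kappa$ and the complexity under free broadcast are listed as open in [13].

Our main contribution is a converse for arbitrary protocols with a free downlink. Even if the objectives are quadratic and known exactly to their owners, $\Omega\big(m(K+\sqrt{K\kappa})\log(1/\epsilon)\big)$ bits are needed. This exceeds the earlier unrestricted bounds by a factor of order $\sqrt{\kappa/K}$ when $\kappa>K$. The same argument gives an $\Omega(\sqrt\kappa\log(1/\epsilon))$ bound on rounds, with a mild bit limit in place of the span assumption of [10].

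We match these bounds with a scheme that we call differential quantization for FL (DiQFed). Its noiseless exponent is that of [5]. What is new in its guarantee is that this exponent holds together with the optimal statistical term, with fixed-length codewords and no extra logarithmic factors.

Section II sets up the problem and Section III describes DiQFed. Section IV states the guarantees and the converse, and Section V concludes. All proofs are in the appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

## II. System Model

### A. Federated Learning

The server seeks the minimizer $w^{\rm o}\in\mathbb R^m$ of $F=\sum_{k=1}^K\alpha_kF_k$, where the weights are positive and sum to one. Put $\alpha=\max_k\alpha_k$, $\alpha_{\min}=\min_k\alpha_k$, $f=F-F(w^{\rm o})$, and
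$$D_k(v,w)=F_k(v)-F_k(w)-\langle\nabla F_k(w),v-w\rangle .$$
User $k$ draws independent samples $\xi$ and evaluates stochastic gradients $g_k(\cdot,\xi)$. We assume the following.

- **AS1.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex. We set $\kappa=L/\mu$.
- **AS2.** For all $w$, $\mathbb E g_k(w,\xi)=\nabla F_k(w)$ and $\mathbb E\|g_k(w,\xi)-\nabla F_k(w)\|^2\le\sigma^2$.
- **AS3.** The initial model $w_0$ satisfies $F(w_0)-\sum_k\alpha_k\min F_k\le\Delta$.

Thus $\Delta$ bounds the initial excess loss plus the heterogeneity gap of [1]. We also fix $\varsigma\le2\sigma$ such that
$$\mathbb E\|g_k(v,\xi)-g_k(w,\xi)\|^2\le 2LD_k(v,w)+\varsigma^2\quad\text{for all }v,w. \tag{1}$$
This is no further restriction. Since $\|\nabla F_k(v)-\nabla F_k(w)\|^2\le2LD_k(v,w)$, the value $\varsigma=2\sigma$ always works. If every sample loss is convex and $L$-smooth, as in regularized logistic regression, the same inequality applied to each sample gives $\varsigma=0$.

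### B. Problem Formulation

As in [1], the downlink is unconstrained and common randomness is available. In a *scheme of rate $R$*, each user draws $\tau$ samples and sends at most $Rm$ bits in each of $N$ rounds. The rate may be smaller than one.

For the converse we allow any *protocol*. The past messages and the common randomness determine who speaks next. That user sends a prefix-free codeword, which may be any measurable function of its data, its randomness and all past messages. The protocol uses $B$ bits if the total length never exceeds $B$.

A scheme or protocol *achieves accuracy $\varepsilon$* if the server's output $\hat w$ satisfies $\mathbb Ef(\hat w)\le\varepsilon$ on every instance obeying AS1–AS3 and (1). The relative error is $\epsilon=\varepsilon/\Delta$.

## III. DiQFed

### A. Quantization Scheme

Set
$$s=\min\{m,\lfloor Rm/8\rfloor\},\quad \omega=\frac{2m}s,\quad n=\lceil8\omega\rceil,\quad \eta^2=\mu\Delta2^{-N}+\frac{\sigma^2}{n\tau}.$$
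Every use of the quantizer employs fresh common randomness.

**Encoder.** The input is $v\in\mathbb R^m$.

- **E1. Subsampling.** Draw a uniform set $I$ of $s$ coordinates.
- **E2. Scaling.** Find the least integer $\ell\ge0$ with $a:=2^\ell\eta\sqrt{s/m}\ge\|v_I\|$.
- **E3. Dithered quantization.** Draw $d$ uniformly from $[-\frac12,\frac12]^s$, and round $\sqrt s\,v_I/a+d$ to the nearest $l\in\mathbb Z^s$.
- **E4. Coding.** Send each $l_i$ as a sign bit, $|l_i|$ ones and a zero, and pad the result to $4s$ bits. Send $\ell$ in $\lfloor Rm/2\rfloor$ bits, reserving one codeword to signal overflow.

**Decoder.**

- **D1. Decoding.** Recover $l$ and $a$.
- **D2. Dither subtraction.** Output the vector $Q(v)$ that equals $\frac ms\frac a{\sqrt s}(l-d)$ on $I$ and zero elsewhere.

### B. Training Procedure

The server and user $k$ both hold a gradient estimate $h_k$, initially zero. Training is divided into stages. A stage of size $J=Sn$ uses
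$$\gamma=\frac{16}{\mu J},\qquad\chi=\gamma\alpha n,\qquad b=11\chi L,\qquad\theta=\frac1{1+b+2\gamma L}.$$
It sets $y=z=\bar w=\bar z$ equal to the current model and runs a number of epochs drawn uniformly from $\{1,\dots,S\}$. It then passes $\bar w$ and $\{h_k\}$ to the next stage. An epoch has four steps.

- **T1. Sampling ($n$ rounds).** User $k$ averages $n\tau$ stochastic gradients at the anchor $\bar w$, obtaining $G_k$.
- **T2. Refresh ($n$ rounds).** The user sends $n$ independent quantizations of $G_k-h_k$. Their average is then added to $h_k$.
- **T3. Descent ($n$ rounds).** In each round the server broadcasts $x=\theta z+b\theta\bar w+(1-\theta-b\theta)y$. User $k$ averages $g_k(x,\xi)-g_k(\bar w,\xi)$ over $\tau$ fresh samples and quantizes the result $v_k$. The server updates
$$g=\sum_k\alpha_k\big(h_k+Q(v_k)\big),\qquad z^+=\frac{nz+\bar z-n\gamma g}{n+1},\qquad y^+=x+\theta(z^+-z).$$
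- **T4. New anchor.** The pair $(\bar w,\bar z)$ is replaced by a uniformly chosen one of the $n$ pairs $(y^+,z^+)$ from T3.

Let $J_0$ be the least multiple of $n$ with $J_0\ge100(n+\sqrt\kappa+n\sqrt{\alpha\kappa})$. The server runs $\lfloor N/(6J_0)\rfloor$ stages of size $J_0$. It then runs stages of sizes $2J_0,4J_0,\dots$ for as long as these fit in $N/2$ rounds, counting $3J$ rounds per stage. If $N<12J_0$, or if an overflow occurs, it outputs $w_0$.

### C. Discussion

The components have established origins. Subtractive dithering is used as in [1], [18], and subsampling as in [19]. The estimates $h_k$ come from [3], same-sample differences from [20], and the pull toward an anchor from [21], [22], [4]. Restarts follow [23], and spreading one vector over several rounds appears in [7]. Anchored differences also keep compression out of the leading term in [9], where the anchors are sent at full precision.

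In DiQFed the anchor gradient is both noisy and quantized, and its error persists through an epoch. The additional pull of $z$ toward $\bar z$ absorbs this error without slowing the method.

## IV. Performance Analysis

### A. Quantization Error Bound

**Theorem 1.** *The encoder uses at most $Rm$ bits. If the range of $\ell$ is unrestricted, then $\mathbb EQ(v)=v$ and $\mathbb E\|Q(v)\|^2\le\omega(\|v\|^2+\eta^2)$ for every $v$.*

*Proof:* See Appendix A.

### B. FL Convergence Analysis

Define
$$\Lambda=\sqrt\kappa+\frac{1+\sqrt{\alpha\kappa}}R .$$

**Theorem 2.** *Assume AS1–AS3 and $Rm\ge C\ln(2N/\alpha_{\min})$. After $N$ rounds, DiQFed satisfies*
$$\mathbb Ef(\hat w)\le C\Delta\,e^{-cN/\Lambda}+\frac{C\alpha\,(\sigma^2+\varsigma^2/R)}{\mu\tau N}. \tag{2}$$

*Proof:* See Appendix B.

Take equal weights, $t=\tau N$, and either $R\ge1$ or $\varsigma=0$. The second term is then $C\sigma^2/(\mu Kt)$. In contrast to [1, Thm. 3], it involves no gradient bound, heterogeneity, condition number or quantization factor.

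To compare with [7], identify $\omega$ with $1/R$. When $\varsigma=0$, the transient in (2) is shorter by a factor of up to $\min\{\sqrt K,\sqrt\kappa\}$. For arbitrary $\varsigma$ and $R<1$, one can emulate a rate-one round by $2\lceil1/R\rceil$ rounds. Theorem 2 then recovers the bound of [7] without its hidden logarithms.

### C. Converse Bounds

The core of the converse is a random linear system.

**Theorem 3.** *Let $K\ge2$ divide $m$, and let $0<\nu\le3$ and $\beta\ge1$. Let the users hold independent, uniformly random orthogonal projections $P_1,\dots,P_K$ of rank $m/K$. Put $H=\nu I+\sum_kP_k$ and $x^*=H^{-1}b$ for a fixed unit vector $b$. Consider a protocol with at most $n\ge1$ messages and $\beta Km$ bits, and let $M=\min\{n,\beta\}$. If $m\ge(2K\beta e^{\sqrt\nu M}/\nu)^C$, then its output $\hat x$ satisfies*
$$\mathbb E\,(\hat x-x^*)^TH(\hat x-x^*)\ge\frac cK\,e^{-C\sqrt\nu M}.$$

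*Proof:* See Appendix C.

The proof follows the conditional means of the $P_k$ as the messages arrive, and builds test vectors from their increments. The error is at least inversely proportional to the uncertainty about the action of the $P_k$ on these vectors. This uncertainty grows by a factor of only $1+O(\sqrt\nu)$ per $Km$ bits.

Three ideas are borrowed. Adding messages to keep conditional covariances small is the clean-up technique of Girish, Sinha, Tal and Wu [16]; see also [17]. Random matrices were used for gradient-query lower bounds in [24]. Identity (C.7) below is a form of the Ihara–Bass relation [25].

**Theorem 4.** *Let $K\ge2$, $\kappa\ge2$, $\alpha_k=1/K$, $\varepsilon\le c\Delta/(K+\kappa)^2$ and $m\ge(\Delta/\varepsilon)^C$. Suppose that accuracy $\varepsilon$ is achieved.*

*(a) Any protocol uses $B\ge c\,m\,(K+\sqrt{K\kappa})\ln(\Delta/\varepsilon)$ bits.*

*(b) Any scheme using at most $m^{1+c}$ bits in total has $N\ge c\sqrt\kappa\ln(\Delta/\varepsilon)$ rounds.*

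*(c) Any scheme has $\tau N\ge c\sigma^2/(\mu K\varepsilon)$.*

*Parts (a) and (b) hold even if each $F_k$ is quadratic and known exactly to user $k$.*

*Proof:* See Appendix D.

Part (c) is classical, and the term $mK$ in (a) is of the type found in [12], [13]. The new statements are the term $m\sqrt{K\kappa}$ and part (b).

**Corollary 1.** *Under the conditions of Theorem 4, suppose that $R\ge1$ or $\varsigma=0$. Let $m$ exceed a fixed polynomial in $\Delta/\varepsilon$, $R$, $1/R$ and $\sigma^2/(\mu\Delta)$. The least number of rounds in which a scheme of rate $R$ achieves accuracy $\varepsilon$ is*
$$\Theta\left(\sqrt\kappa\Big(1+\frac{R^*}R\Big)\ln\frac\Delta\varepsilon+\frac{\sigma^2}{\mu K\tau\varepsilon}\right),\qquad R^*=\frac1{\sqrt K}+\frac1{\sqrt\kappa}.$$

*Proof:* Here $\Lambda=\sqrt\kappa(1+R^*/R)$, so Theorem 2 gives the upper bound. For the lower bound, apply Theorem 4 with $B=NKRm$. If $N\le\sqrt\kappa\ln(\Delta/\varepsilon)$, then $B\le m^{1+c}$ and (b) applies. Otherwise the conclusion of (b) already holds. ∎

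With exact gradients and $R=R^*$, DiQFed is therefore order-optimal in rounds and in total bits simultaneously.

## V. Conclusions

We characterized the convergence of bit-constrained FL up to absolute constants, with no restriction on how the bits are formed. A dithered integer lattice attains this limit, so more elaborate quantizers or local training can improve only the constants in the worst case.

The converse requires $\varepsilon\le c\Delta/(K+\kappa)^2$ and a dimension at least polynomial in $\Delta/\varepsilon$. Some dimension condition is necessary for quadratics, since users with small models can send their Hessians. For $R<1$ and $\varsigma>0$, we have not shown that the term $\varsigma^2/R$ in (2) is needed. The constants are not optimized, and we report no experiments.

## Appendix

### A. Proof of Theorem 1

We have $|l_i|\le\sqrt s|(v_I)_i|/a+1$, so $\|l\|_1\le2s$. The code for $l$ therefore fits in $4s\le Rm/2$ bits.

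Given $I$, the vector $l-d-\sqrt s\,v_I/a$ is uniform on $[-\frac12,\frac12]^s$. This gives unbiasedness and
$$\mathbb E\|Q(v)\|^2=(m/s)^2\,\mathbb E\big(\|v_I\|^2+a^2/12\big).$$
The claim follows from $a^2\le4\|v_I\|^2+\eta^2s/m$ and $\mathbb E\|v_I\|^2=(s/m)\|v\|^2$. ∎

### B. Proof of Theorem 2

Since $n\le C(1+1/R)$, we have $J_0\le C\Lambda$. For $N<12J_0$ the claim follows from $f(w_0)\le\Delta$, so assume $N\ge12J_0$. We first let $\ell$ be unrestricted, and treat overflow at the end.

#### 1) Recursive Bound for One Stage

Let the stage run all $S$ epochs. Its actual output is the state after a uniformly chosen epoch. For the state after $j$ epochs, define
$$f_j=\mathbb Ef(\bar w),\qquad a_j=\sum_k\alpha_k\mathbb E\|h_k-\nabla F_k(\bar w)\|^2 .$$
Put $D=\sum_k\alpha_kD_k$ and $v=2\sigma^2/(n\tau)+\varsigma^2/\tau+\eta^2$. Let $\bar D_j$ and $\bar Z_j$ be the averages of $\mathbb ED(\bar w,x)$ and $\mathbb E\|z^+-z\|^2$ over the descent steps of epoch $j+1$.

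Conditionally on the start of that epoch, the errors $h_k-\nabla F_k(\bar w)$ after T2 are independent and centered. Theorem 1 and $\omega/n\le1/8$ give
$$\sum_k\alpha_k\mathbb E\|h_k-\nabla F_k(\bar w)\|^2\le a_j/8+v. \tag{B.1}$$
Hence $e=\sum_k\alpha_kh_k-\nabla F(\bar w)$ satisfies $\mathbb E\|e\|^2\le\alpha(a_j/8+v)$ and $\mathbb E\langle e,\bar z-w^{\rm o}\rangle=0$.

In T3, (1) gives $\mathbb E\|v_k\|^2\le2L\,\mathbb ED_k(\bar w,x)+\varsigma^2/\tau$. Thus $g=\nabla F(x)+e+\rho$, where $\rho$ is centered given the past and
$$\mathbb E\|\rho\|^2\le\frac{\alpha n}8\big(2L\,\mathbb ED(\bar w,x)+v\big).$$

We have $\theta(x-z)=b\theta(\bar w-x)+(1-\theta-b\theta)(y-x)$. Smoothness and convexity therefore yield
$$\frac{f(y^+)-f(y)}\theta+(1+b)f(y)-bf(\bar w)\le-bD(\bar w,x)+\langle\nabla F(x),z^+-w^{\rm o}\rangle+\frac{L\theta}2\|z^+-z\|^2. \tag{B.2}$$
The update of $z$ says that $g=(z-z^+)/\gamma+(\bar z-z^+)/(\gamma n)$, so
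$$\langle g,z^+-w^{\rm o}\rangle=\frac{\|z-w^{\rm o}\|^2-\|z^+-w^{\rm o}\|^2-\|z^+-z\|^2}{2\gamma}+\frac{\|\bar z-w^{\rm o}\|^2-\|z^+-w^{\rm o}\|^2-\|z^+-\bar z\|^2}{2\gamma n}.$$
The two error terms satisfy
$$-\mathbb E\langle\rho,z^+-w^{\rm o}\rangle\le\gamma\mathbb E\|\rho\|^2,\qquad-\mathbb E\langle e,z^+-w^{\rm o}\rangle\le\frac{\gamma n}2\mathbb E\|e\|^2+\frac{\mathbb E\|z^+-\bar z\|^2}{2\gamma n}.$$

Now sum (B.2) over the $J$ steps and take expectations. By T4, the squared distances to $w^{\rm o}$ telescope, and by strong convexity they contribute at most $2f_0/(\gamma\mu)$. By T4 and $1/\theta\ge1+b$, the left side is at least $n\sum_{j=1}^Sf_j-(1/\theta+bn)f_0$. Since $J\ge J_0$,
$$\frac1\theta+bn+\frac2{\gamma\mu}\le1+\frac{32\kappa+352\alpha\kappa n^2}J+\frac J8\le\frac J4 .$$
Dividing by $n$ and using $L\theta\le1/(2\gamma)$, we obtain
$$\sum_{j=1}^Sf_j\le\frac S4f_0+\sum_{j=0}^{S-1}\Big[\chi\Big(\frac{a_j}{16}+v\Big)-\Big(b-\frac{\chi L}4\Big)\bar D_j-\frac{\bar Z_j}{4\gamma}\Big]. \tag{B.3}$$

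Next, split $h_k-\nabla F_k(y^+)$ at $\nabla F_k(\bar w)$ and $\nabla F_k(x)$. With (B.1), this gives
$$a_{j+1}\le\tfrac38a_j+3v+6L\bar D_j+3L^2\theta^2\bar Z_j .$$
Consequently,
$$\sum_{j=1}^Sa_j\le a_0+\sum_{j=0}^{S-1}\big(5v+10L\bar D_j+5L^2\theta^2\bar Z_j\big).$$
Add $\chi$ times this inequality to (B.3). Since $b=11\chi L$ and $5\chi L^2\theta^2=\frac5{11}(b\theta)(L\theta)\le1/(4\gamma)$, we get
$$\sum_{j=1}^S\Big(f_j+\frac\chi2a_j\Big)+\frac{\chi L}2\sum_{j=0}^{S-1}\bar D_j\le\frac S4\big(f_0+Wa_0\big)+6S\chi v, \tag{B.4}$$
where $W=8\chi/S=128\alpha n^2/(\mu J^2)\le\min\{\chi/2,1/(2L)\}$. A stage thus maps the potential $\Pi=f_0+Wa_0$ to at most $\Pi/4+6\chi v$.

#### 2) FL Convergence Bound

Initially $a_0=\sum_k\alpha_k\|\nabla F_k(w_0)\|^2\le2L\Delta$, so $\Pi\le2\Delta$. From one stage to the next, $W$ does not increase and $\chi$ at most halves. By induction, after stage $i$,
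$$\Pi\le2\Delta4^{-i}+12\chi v, \tag{B.5}$$
where $\chi$ belongs to stage $i$. There are at least $\lfloor N/(6J_0)\rfloor$ stages, and the last has $J>N/24$. Substituting $\chi$, $v$ and $\eta$, and using $n\le N$ and $n\varsigma^2\le C(\sigma^2+\varsigma^2/R)$, gives (2).

It remains to treat overflow. We have $1/\chi\le\mu N/\alpha_{\min}$, $\mu\Delta\le2^N\eta^2$ and $v\le7n\eta^2$. By (B.4) and (B.5), every quantizer input therefore has second moment at most $(N/\alpha_{\min})^C2^N\eta^2$. There are at most $N/\alpha_{\min}$ inputs.

An overflow requires a squared norm above $4^{\ell_{\max}}\eta^2/N$, where $\ell_{\max}=2^{\lfloor Rm/2\rfloor}-2$. By Markov's inequality and the condition on $Rm$, this happens with total probability at most $2^{-N}$. The actual scheme agrees with the unrestricted one until an overflow occurs, so its expected error is larger by at most $\Delta2^{-N}$. ∎

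### C. Proof of Theorem 3

Notation in this appendix is independent of Section III. Fix all the randomness of the protocol, and pad it with empty messages so that it has exactly $n$. Let $\mathcal F_t$ be generated by the first $t$ messages. Put
$$p=1/K,\quad q=1-p,\quad Y_k=P_k-pI,\quad T_k(t)=\mathbb E[Y_k\mid\mathcal F_t].$$
For any process $X$, write $\partial X(t)=X(t)-X(t-1)$.

The inputs consistent with a transcript form a product set. Hence the $P_k$ are independent given $\mathcal F_t$, and $\partial T_k(t)=0$ unless user $k$ sends message $t$. Also, $T_k(0)=0$, the spectrum of $T_k$ lies in $[-p,q]$, and $\|\partial T_k\|_{\rm op}\le1$.

#### 1) An Information Potential

Define $\Psi(T)=\operatorname{tr}[T^2(T+2pI)^{-1}]$. On the above spectral range, $\|T\|_F^2\le\frac32\Psi(T)$.

**Lemma C.1.** *The messages can be lengthened, keeping their number and their senders, so that for all $k,t$ and all matrices $A$,*
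$$\operatorname{Var}(\langle P_k,A\rangle\mid\mathcal F_t)\le m^{-1/2}\|A\|_F^2,\qquad\mathbb E\sum_k\Psi(T_k(n))\le12K\beta. \tag{C.1}$$

We work with the lengthened protocol. In particular, $\mathbb E\sum_{k,t}\|\partial T_k(t)\|_F^2\le18K\beta$.

For the sender $k$ of message $t$, put $X=T_k(t-1)+2pI$ and $X_+=T_k(t)+2pI$, and define
$$\Gamma(t)=4p^2\operatorname{tr}\big[X^{-1}\,\partial T_k\,X_+^{-1}\,\partial T_k\,X^{-1}\big]\ge0 .$$
We have the identities
$$\Psi(T)=\operatorname{tr}T-2pm+4p^2\operatorname{tr}(T+2pI)^{-1},$$
$$X_+^{-1}=X^{-1}-X^{-1}\partial T_kX^{-1}+X^{-1}\partial T_kX_+^{-1}\partial T_kX^{-1}.$$
Terms linear in $\partial T_k$ have conditional mean zero, so $\mathbb E\sum_t\Gamma(t)\le12K\beta$.

Let $c_0=2^{-16}$ and $t_0=0$. Divide time into blocks by letting $t_{j+1}$ be the largest $t\le n$ for which
$$\sum_{i=t_j+2}^{t}\mathbb E[\Gamma(i)\mid\mathcal F_{i-1}]\le c_0K. \tag{C.2}$$
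The summands are predictable, so the $t_j$ are stopping times. The first message of a block is not counted, so $t_{j+1}>t_j$ unless $t_j=n$.

Set $J=\min\{n,\lceil120\beta/c_0\rceil\}$. If $J=n$, then $t_J=n$. Otherwise, on the event $t_J<n$, each of the $J$ disjoint ranges $[t_j+2,t_{j+1}+1]$ has sum greater than $c_0K$. In both cases,
$$\Pr(t_J<n)\le1/10. \tag{C.3}$$

#### 2) Test Vectors

Let $z>1$ solve $z+1/z=2+\nu/q$, and put $\lambda=z/q$ and $\vartheta=z^2-1$. Then $z\le8$, $\lambda\le16$, $z-1\le4\sqrt\nu$ and $\vartheta\le36\sqrt\nu$. Define the martingales
$$h_k(t)=\sum_{i\le t}\partial T_k(i)\,c_k(i-1),\qquad c_k(t)=b-\lambda\sum_{l\ne k}h_l(t).$$
The vector $c_k$ does not move when user $k$ speaks. Therefore
$$e_k(t):=T_k(t)c_k(t)-h_k(t)=\sum_{i\le t}T_k(i-1)\,\partial c_k(i).$$
Put $u_k(t)=c_k(t)-c_k(t_j)$ for $t_j\le t<t_{j+1}$, and $u_k(t_J)=0$.

Let $Z(t)$ collect all the $T_k(t)$ and $c_k(t)$ in one Euclidean vector. Set $U=C_1K\beta\nu^{-1}e^{4\vartheta J}$, where $C_1$ is a large absolute constant. Let $\zeta$ be the first time at which one of the following holds:

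- $t=t_J$;
- $\|Z(t)\|>U$;
- $u_k(t)^TT_k(t)u_k(t)>p$ for some $k$.

Then $\|c_k(t)\|\le17U$ for $t\le\zeta$.

Call a quantity *negligible* if its absolute value is at most $U^Cm^{-c}$, and denote any such quantity by $o$. The numbers $K,\beta,J,1/\nu$ are at most $U$. By the hypothesis on $m$, each of the finitely many negligible quantities below is smaller than any fixed power of $1/U$ that we need.

**Lemma C.2.** *Let $A$ be any of the processes $T_l,\ b^T,\ c_k^T,\ u_k^T$, and let $v$ be $c_k$ or $u_k$. Then*
$$\mathbb E\sum_{t\le\zeta}\|A(t-1)\,\partial T_k(t)\,v(t-1)\|^2=o. \tag{C.4}$$
*Moreover, the maxima over $t\le\zeta$ of $\|e_k\|^2$, $|b^Th_k|$, $|c_k^TT_kc_k|$ and $|u_k^TT_ku_k|$ have negligible expectations.*

Write $I_j$ for the set of times $t$ with $t_j\wedge\zeta<t\le t_{j+1}\wedge\zeta$.

**Lemma C.3.** *For every $j<J$,*
$$\mathbb E\sum_k\sum_{t\in I_j}\|\partial T_k(t)u_k(t-1)\|^2\le4c_0\Big(1+\mathbb E\max_{k,\,t\in I_j}\|u_k(t-1)\|^2\Big)+o .$$

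#### 3) Recursive Bound on the Uncertainty

Define
$$\Phi(t)=\sum_k\mathbb E\big[\|(Y_k-T_k(t))c_k(t)\|^2\,\big|\,\mathcal F_t\big],\qquad V_j=\mathbb E\sum_k\|h_k(t_j\wedge\zeta)\|^2 .$$
Since $Y_k^2=pqI+(q-p)Y_k$,
$$\Phi=\sum_k\big(pq\|c_k\|^2+(q-p)c_k^TT_kc_k-\|T_kc_k\|^2\big).$$
Only one $h_k$ moves at a time, and martingale increments are orthogonal. Thus
$$\mathbb E\sum_k\|c_k(t_j\wedge\zeta)\|^2=K+\lambda^2(K-1)V_j .$$
Using $pq\lambda^2(K-1)=z^2$, $T_kc_k=h_k+e_k$ and Lemma C.2, we get
$$\mathbb E\Phi(t_j\wedge\zeta)=q+\vartheta V_j+o. \tag{C.5}$$

Let $W_j=V_{j+1}-V_j$. For $t\in I_j$,
$$\partial h_k(t)=\partial T_k(t)c_k(t_j)+\partial T_k(t)u_k(t-1).$$
The first terms are increments of the conditional mean of $Y_kc_k(t_j)$. Their expected squared norms, summed over $k$ and $t$, are therefore at most $\mathbb E\Phi(t_j\wedge\zeta)$.

For the second terms, let $\tilde h_l$ be the change in $h_l$ since the start of the block. Then
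$$\max_k\|u_k\|^2\le2\lambda^2\Big(\big\|\sum_l\tilde h_l\big\|^2+\sum_l\|\tilde h_l\|^2\Big).$$
Both terms in the bracket are squared norms of martingales with terminal second moment $W_j$. By Doob's inequality, the expected maximum in Lemma C.3 is at most $16\lambda^2W_j$. Hence
$$W_j\le2\,\mathbb E\Phi(t_j\wedge\zeta)+8c_0(1+16\lambda^2W_j)+o .$$
Since $128c_0\lambda^2\le1/2$, this and (C.5) give $V_{j+1}\le(1+4\vartheta)V_j+5$. As $V_0=0$, it follows that
$$V_J\le5Je^{4\vartheta J},\qquad\mathbb E\Phi(\zeta)\le\tfrac54e^{4\vartheta J}. \tag{C.6}$$

In particular, $\mathbb E\|Z(\zeta)\|^2\le CK\beta e^{4\vartheta J}\le U^2/10$ when $C_1$ is large. Now apply Markov's inequality to this bound, to (C.6) and to Lemma C.2, and use (C.3). With probability at least $1/2$, the following $\mathcal F_n$-measurable event $\mathcal G$ occurs:
$$\zeta=n,\qquad\Phi(n)\le13e^{4\vartheta J},\qquad\lambda\sum_k|b^Th_k(n)|\le\frac14,\qquad\sum_k\|e_k(n)\|\le\frac\nu{92}.$$

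#### 4) From Uncertainty to Error

Evaluate all processes at time $n$. Put
$$s=b-\lambda\sum_kh_k,\qquad \xi_k=(Y_k-T_k)c_k,\qquad S_k=(1-z)I+\lambda P_k .$$
Then $c_k=s+\lambda h_k$ and $\xi_k+e_k=Y_kc_k-h_k$. Since $S_kY_k=P_k+(z-1)pI$,
$$S_k(\xi_k+e_k)=P_ks+(z-1)(pc_k+h_k).$$
Summing over $k$ and using $q(z-1)^2/z=\nu$ gives
$$\sum_kS_k(\xi_k+e_k)=Hs+(z-1)(p+1/\lambda)\,b. \tag{C.7}$$

Take the inner product with $x^*$. Because $z>1$ and $b^Tx^*>0$, the right side is at least $b^Ts$, which is at least $3/4$ on $\mathcal G$. Also $\|S_kx^*\|\le23/\nu$. On $\mathcal G$ we therefore have
$$\sum_k\langle S_kx^*,\xi_k\rangle\ge\tfrac12 .$$

Write $\mathbb E_n$ for expectation given $\mathcal F_n$, and put $d=\hat x-x^*$ and $\xi=\sum_k\xi_k$. Given $\mathcal F_n$, the output $\hat x$ is fixed, the $P_k$ are independent, and each $\xi_k$ is a centered function of $P_k$. Thus $\mathbb E_n\|\xi\|^2=\Phi(n)$, $\mathbb E_n\langle\hat x,\xi_k\rangle=0$, and
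$$\mathbb E_n\langle P_k\hat x,\xi_k\rangle=\mathbb E_n\langle H\hat x-b,\xi_k\rangle=\mathbb E_n\langle Hd,\xi_k\rangle .$$
Substituting $x^*=\hat x-d$, we obtain on $\mathcal G$
$$\frac12\le\mathbb E_n\Big[\lambda\langle Hd,\xi\rangle+(z-1)\langle d,\xi\rangle-\lambda\sum_k\langle P_kd,\xi_k\rangle\Big]\le C\sqrt{K\,\Phi(n)\,\mathbb E_n[d^THd]} .$$
The last step uses Cauchy–Schwarz, $\|H\|_{\rm op}\le K+3$, $z-1\le4\sqrt\nu$, and $d^THd=\nu\|d\|^2+\sum_k\|P_kd\|^2$.

Hence $\mathbb E[d^THd]\ge cK^{-1}e^{-4\vartheta J}$. Since $\vartheta J\le C\sqrt\nu M$, the theorem follows. ∎

#### 5) Deferred Proofs

**Proof of Lemma C.1.** Let $G$ be a standard Gaussian $pm\times m$ matrix, and let $P$ project onto its row space. Then $P$ is uniform, and rotation invariance gives $\mathbb E[G^TG\mid P]=mP$. This implies $\operatorname{Var}\langle P,A\rangle\le\|A\|_F^2/m$, so the variance bound holds at $t=0$. For symmetric $A$ with $\|A\|_{\rm op}\le1$, Jensen's inequality also gives
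$$\ln\mathbb Ee^{\frac m4\langle P-pI,A\rangle}\le\frac{pm}2\operatorname{tr}\Big[-\ln\Big(I-\frac A2\Big)-\frac A2\Big]\le\frac{pm}8\|A\|_F^2 .$$

Consider an event of probability $\pi>0$ on which the $Y_k$ have conditional means $T_k$. Take $A_k=T_k(T_k+2pI)^{-1}$. Then $\|A_k\|_{\rm op}\le1$, $\langle T_k,A_k\rangle=\Psi(T_k)$ and $p\|A_k\|_F^2\le\Psi(T_k)$. Independence of the $P_k$, and Jensen's inequality on this event, yield
$$\frac m4\sum_k\Psi(T_k)\le\ln\frac1\pi+\frac m8\sum_k\Psi(T_k).$$
Averaging, any discrete transcript with entropy $\mathsf H$ bits satisfies
$$\mathbb E\sum_k\Psi(T_k)\le6\mathsf H/m. \tag{C.8}$$

Put $\delta=m^{-1/2}$. After each original message, its sender $k$ repeats the following step for as long as possible. Choose, as a function of the transcript, a matrix $A$ with $\|A\|_F=1$ for which $\langle P_k,A\rangle$ has conditional variance above $\delta$. Announce the cell of width $\sqrt\delta$ containing $\langle P_k,A\rangle$. Since $|\langle P_k,A\rangle|\le\sqrt m$, this takes $r=\lceil\log_2m\rceil$ bits. The other users' conditional laws do not change, and later original messages ignore the announcements.

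The variance within a cell is at most $\delta/4$. Each announcement therefore increases $\|T_k\|_F^2$ by at least $3\delta/4$ in conditional expectation. Since $\sum_k\|T_k\|_F^2$ is bounded, the expected number $\bar n$ of announcements is finite. So the procedure ends almost surely, and the variance bound holds after every lengthened message.

The full transcript has a prefix-free description of expected length at most $\beta Km+r\bar n$. By (C.8),
$$\tfrac34\delta\bar n\le\mathbb E\sum_k\|T_k(n)\|_F^2\le\frac9m(\beta Km+r\bar n).$$
As $\delta m\ge24r$ for large $m$, we get $r\bar n\le\beta Km$. Applying (C.8) again proves (C.1). ∎

**Proof of Lemma C.2.** Put $\eta=m^{-1/8}$. Starting from zero, place checkpoints at each block boundary up to $\zeta$, at $\zeta$, and whenever $Z$ has moved by more than $\eta$ since the previous checkpoint. By orthogonality of martingale increments, their expected number is at most
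$$J+2+\eta^{-2}\,\mathbb E\|Z(\zeta)\|^2\le U^C\eta^{-2}.$$
Here we used only $\|c_k(\zeta)\|\le17U$ and (C.1).

Let $A',v'$ be the values of $A,v$ at a checkpoint $t'<\zeta$. Summing up to the next checkpoint, and applying (C.1) to each row of $A'$, gives
$$\mathbb E\Big[\sum_t\|A'\partial T_k(t)v'\|^2\,\Big|\,\mathcal F_{t'}\Big]\le\mathbb E\big[\|A'(Y_k-T_k(t'))v'\|^2\,\big|\,\mathcal F_{t'}\big]\le m^{-1/2}\|A'\|_F^2\|v'\|^2 .$$
The right side is at most $16U^4m^{-1/2}$. Replacing $A',v'$ by $A(t-1),v(t-1)$ changes each vector by at most $4\eta U\|\partial T_k(t)\|_F$. The left side of (C.4) is thus at most $U^C(\eta^{-2}m^{-1/2}+\eta^2)$, which is negligible.

The martingales $e_k$ and $b^Th_k$ have increments of the form in (C.4), up to a factor $\lambda$. Doob's inequality gives the claims about them.

Finally, let $v=c_k$, or let $v=u_k$ within one block. The process $v^TT_kv$ starts from zero. Since $T_k$ and $v$ never move together, its increments are
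$$v^T\partial T_kv+2v^TT_k\,\partial c_k+\partial c_k^TT_k\,\partial c_k,$$
with $v$ and $T_k$ taken at time $t-1$. By (C.4) and Doob's inequality, the first two terms sum to martingales with negligible expected maxima. The expected sum of the absolute values of the third term is at most
$$\Big(\mathbb E\sum_{t\le\zeta}\|\partial c_k\|^2\Big)^{1/2}\Big(\mathbb E\sum_{t\le\zeta}\|T_k\,\partial c_k\|^2\Big)^{1/2}\le17U\cdot o .$$
Summing over the at most $J$ blocks completes the proof. ∎

**Proof of Lemma C.3.** Fix $t\in I_j$ with sender $k$, and write $u=u_k(t-1)$, $T=T_k(t-1)$ and $\partial T=\partial T_k(t)$. On the first step of a block $u=0$, so only the steps counted in (C.2) contribute.

For $u\ne0$, Cauchy–Schwarz gives $X_+^{-1}\succeq uu^T/(u^TX_+u)$. Hence
$$\|2pX^{-1}\partial T\,u\|^2\le(u^TX_+u)\,\Gamma(t).$$
Since $2pX^{-1}=I-X^{-1}T$ and $\|X^{-1}\|_{\rm op}\le K$,
$$\|\partial T\,u\|^2\le2(u^TX_+u)\,\Gamma(t)+2K^2\|T\,\partial T\,u\|^2 .$$

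As $t-1<\zeta$, we have $u^TTu\le p$. If also $u^T\partial T\,u\le p$, then $u^TX_+u\le2p(1+\|u\|^2)$. Otherwise $\|\partial T\,u\|^2\le4U^2\le4U^2K^2(u^T\partial T\,u)^2$. In either case,
$$\|\partial T\,u\|^2\le4p(1+\|u\|^2)\Gamma(t)+2K^2\|T\,\partial T\,u\|^2+4U^2K^2(u^T\partial T\,u)^2 .$$
The last two terms have negligible expected sums by (C.4). In the first, $u$ and the event $t\in I_j$ are predictable, so $\Gamma(t)$ may be replaced by its conditional mean. The claim follows from (C.2) and $pK=1$. ∎

### D. Proof of Theorem 4

Take $w_0=0$ and write $\ell=\ln(\Delta/\varepsilon)$.

**Part (a), the term $mK$.** Let $F_k(w)=\frac\mu2\|w-b_k\|^2$, where the $b_k$ are independent and uniform on $[-a,a]^m$, and $\mu ma^2/2=\Delta$. Fix the randomness of the protocol.

The transcript lowers the joint differential entropy of the $b_k$ by at most $B$ bits. The Gaussian maximum-entropy bound then shows that their average conditional variance per coordinate is at least $\frac{2a^2}{\pi e}4^{-B/(Km)}$. The $b_k$ remain independent given the transcript, and $w^{\rm o}$ is their average. Therefore
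$$\mathbb Ef(\hat w)\ge\frac{2\Delta}{\pi eK}\,4^{-B/(Km)} .$$
This gives $B\ge cKm\ell$, which proves (a) when $K>2(\kappa-1)$.

**Part (a), the term $m\sqrt{K\kappa}$.** Let $K\le2(\kappa-1)$. We may assume that $K$ divides $m$, by using at least half of the coordinates and placing only the term $\frac\mu2\|w\|^2$ on the rest. With $P_k$ and $b$ as in Theorem 3, set $a=\sqrt{2\mu\Delta}$ and
$$F_k(w)=\frac\mu2\|w\|^2+\frac{L-\mu}2w^TP_kw-a\,b^Tw. \tag{D.1}$$
These functions satisfy AS1 and AS3. With $\nu=K/(\kappa-1)\le2$, we have $F(w)=\frac\mu{2\nu}w^THw-ab^Tw$. For $\hat x=\mu\hat w/(a\nu)$, this gives
$$f(\hat w)=\nu\Delta\,(\hat x-x^*)^TH(\hat x-x^*). \tag{D.2}$$

Suppose $B\le\beta Km$ with $\beta=c_1\ell/\sqrt\nu$, where $c_1$ is a small constant. The assumptions on $\varepsilon$ and $m$ ensure that $\beta\ge1$ and that the dimension condition of Theorem 3 holds. That theorem yields
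$$\mathbb Ef(\hat w)\ge\frac{c\Delta}\kappa\Big(\frac\varepsilon\Delta\Big)^{1/4}>\varepsilon, \tag{D.3}$$
a contradiction. Hence $B\ge cm\sqrt{K\kappa}\,\ell$.

**Part (b).** Take two independent uniform projections of rank $m/2$, treating divisibility as above. In (D.1), give each of them to $\lfloor K/2\rfloor$ users, and give the zero matrix to any remaining user. Then (D.2) holds with
$$H=\nu I+P_1+P_2,\qquad\nu=\frac K{\lfloor K/2\rfloor(\kappa-1)}\in\Big[\frac2{\kappa-1},\frac3{\kappa-1}\Big].$$
A scheme with $N$ rounds becomes a two-user protocol with $2N$ messages. Apply Theorem 3 with two users and $\beta=m^c$. If $N\le c_1\sqrt\kappa\,\ell$, then $\sqrt\nu M\le5c_1\ell$, and the dimension condition holds for small enough $c$. We again obtain the contradiction (D.3).

**Part (c).** Give all users the objective $\frac\mu2\|w-\pi ab\|^2$, where $\pi\in\{-1,1\}$ is unknown and $\mu a^2/2=8\varepsilon$. Add the noise $\sigma\xi b$ to the gradient, with $\xi$ standard normal. This instance has $\varsigma=0$.

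Accuracy $\varepsilon$ lets the server identify $\pi$ with error probability at most $1/8$. By Pinsker's inequality, the relative entropy between the two laws of all the samples must be at least $9/8$. It equals $32K\tau N\mu\varepsilon/\sigma^2$, which proves the claim. ∎
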